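# Sharp covariance bounds between two nonparametric estimators of a bivariate extreme value copula

Claude

*Autonomous unpublished manuscript*

## Summary

The dependence function of a bivariate extreme value copula is commonly estimated by the method of Pickands or by that of Capéraà, Fougères & Genest. This paper compares the two estimators as processes, assuming that the marginals are known, that dependence is not perfect and that optimal endpoint corrections are used. For every linear combination of values of the function, the ratio of the first asymptotic variance to the second is shown to lie between $2/(1+2\bar\theta)$ and $2(1+2\bar\theta)$, where $\bar\theta\in(0,1]$ is an explicit index of the copula. The upper bound is best possible for every copula, and the lower bound is best possible for the symmetric and asymmetric logistic models. When $\bar\theta\le\frac12$, the second estimator has stochastically smaller limiting error in every continuous seminorm, including the $L_\infty$ norm. In Gumbel's model, this dominance holds if and only if Kendall's tau is at least $\frac12$.

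*Some key words:* Asymptotic relative efficiency; Copula; Dependence function; Extreme value distribution; Hardy's inequality; Nonparametric estimation.

## 1. Introduction

Joint models for annual maxima are used to assess the risk that several extreme events occur together. The quantities of interest usually involve the whole dependence structure. Measures of association, goodness-of-fit statistics and simultaneous confidence bands are examples.

Suppose that $(U,V)$ follows an extreme value copula, and put $X=-\log U$ and $Y=-\log V$. Then

$$
\mathrm{pr}(X>x,\,Y>y)=\exp\{-\ell(x,y)\},\qquad \ell(x,y)=(x+y)A\Big(\frac{x}{x+y}\Big),\tag{1}
$$

where the dependence function $A$ is convex and $\max(t,1-t)\le A(t)\le1$. The marginals are taken to be known, so that a random sample of size $n$ from (1) is available. The case of perfect dependence, $X=Y$, is excluded throughout.

The estimator of Pickands (1981) was corrected at the endpoints by Deheuvels (1991) and by Hall & Tajvidi (2000). Capéraà, Fougères & Genest (1997) introduced a competitor, called the CFG estimator below, which depends on the data only through the ratios $X/Y$. In their simulations it had smaller $L_1$, $L_2$ and $L_\infty$ errors than the estimators of Pickands and Deheuvels. Segers (2007) determined the optimal endpoint corrections for both methods, and Gudendorf & Segers (2011) implemented those of the CFG estimator by least squares. On numerical evidence, Genest & Segers (2009, § 4.4) conjectured that the corrected CFG estimator has the smaller asymptotic variance at each $t$. Bücher, Dette & Volgushev (2011) made further variance comparisons for rank-based estimators.

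The efficiency calculations in this literature concern one value of $t$ at a time. They cannot account for the $L_\infty$ findings of Capéraà et al. (1997), nor say which method is better for estimating Spearman's rho. For that, the two covariance functions must be compared as quadratic forms. How much can either estimator gain over the other when the functional is arbitrary? This question does not seem to have been considered.

It is answered here by a two-sided inequality that holds without any smoothness condition on $A$. The efficiency of the optimally weighted CFG estimator, relative to the best corrected Pickands estimator, is within a factor $1+2\bar\theta$ of 2. It therefore always lies between $\frac23$ and 6, and neither number can be improved. In particular, the version of the Genest–Segers conjecture for covariance functions is true when $\bar\theta\le\frac12$ and false in general. The counterexamples combine several values of $t$, so they do not contradict the conjecture as originally stated.

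The estimators and the index $\bar\theta$ are introduced in § 2. The main result, Proposition 3·1, is stated in § 3 together with two results on its sharpness. Consequences for global error criteria are drawn in § 4, and § 5 treats some standard models. Variants and open points are discussed in § 6. The longer proofs are given in appendices.

## 2. Motivation

Let $S=\log(X/Y)$ and $\xi(t)=\min\{X/t,\,Y/(1-t)\}$. Write $s=\operatorname{logit}t$, and use a bar over a random variable for its sample mean. The variable $E_t=A(t)\xi(t)$ is unit exponential, and

$$
\log A(t)=\log t+E(S-s)_+=\log(1-t)+E(s-S)_+ .\tag{2}
$$

The CFG estimator with weight function $p$ and the Pickands estimator with corrections $a$ and $b$ are respectively defined by

$$
\log A_n(t)=\log t+\overline{(S-s)_+}-p(t)\bar S,\qquad 
1/\tilde A_n(t)=\overline{\xi(t)}-a(t)(\bar X-1)-b(t)(\bar Y-1).
$$

Deheuvels' estimator corresponds to $a(t)=t$ and $b(t)=1-t$. The optimal weight, formula (4) of Capéraà et al. (1997), is the regression slope

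$$
p^*(t)=\mathrm{cov}\{(S-s)_+,S\}/\mathrm{var}(S).
$$

This weight is used from now on. Replacing it by the sample slope leaves the limiting process unchanged, because $\bar S=O_p(n^{-1/2})$.

Let $\mathcal M$ be the vector space of finite combinations $\mu=\sum c_j\delta_{t_j}$ of point masses in $(0,1)$, and define

$$
\Gamma(\mu)=\min_{p\in\mathbb R}\mathrm{var}\Big\{\sum c_j(S-s_j)_+-pS\Big\},\qquad 
Q(\mu)=\min_{a,b\in\mathbb R}\mathrm{var}\Big(\sum c_jE_{t_j}-aX-bY\Big).
$$

Least squares coefficients are linear in the response. Hence $\Gamma(\mu)/n$ is the variance of $\sum c_j\log A_n(t_j)$. Likewise, $Q(\mu)/n$ is the asymptotic variance of $\sum c_j\log\tilde A_n(t_j)$ under the optimal corrections, and a lower bound under any others. The ratio $Q(\mu)/\Gamma(\mu)$ is the relative efficiency to be studied.

The comparison rests on a polar representation of $(X,Y)$. Let $T$ be the quantile function of $S$, and put $w(u)=u(1-u)$.

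**Proposition 2·1.** *The function $T$ is locally Lipschitz on $(0,1)$, and $T'=\theta/w$ for a measurable function $\theta$ with values in $[0,1]$. Define*

$$
x(u)=\exp\Big\{-\int_u^1\frac{\theta(z)}{z}\,dz\Big\},\qquad y(u)=\exp\Big\{-\int_0^u\frac{\theta(z)}{1-z}\,dz\Big\}.
$$

*Then $x/y=e^T$ and $\ell(x,y)=1$. Moreover, $(X,Y)$ is distributed as $(Rx(W),Ry(W))$, where $W$ is uniform on $(0,1)$ and*

$$
\mathrm{pr}(R>r\mid W=u)=e^{-r}\{1+\theta(u)r\}\qquad(r>0).
$$

For twice differentiable $A$, this is the representation of Ghoudi, Khoudraji & Rivest (1998) in different coordinates. The differential inequality expressed by $\theta\le1$ goes back to Tiago de Oliveira; see Tiago de Oliveira (1980). A short proof covering every $A$ is given in Appendix 1.

The index that governs the comparison is

$$
\bar\theta=\operatorname{ess\,sup}\theta\in(0,1].
$$

Kendall's tau equals $4E(e^{-R})-1=1-\int\theta$, so $\bar\theta\ge1-\tau$. If $A$ is twice continuously differentiable, then at the point $u$ for which $T(u)=\operatorname{logit}t$,

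$$
\frac1\theta=1+\frac{t(1-t)A(t)A''(t)}{\{A(t)+(1-t)A'(t)\}\{A(t)-tA'(t)\}}.\tag{3}
$$

The CFG summands do not involve $R$. Those of Pickands are proportional to $R$, and $E(R^2\mid W)=2+4\theta(W)$. This suggests that Pickands' method may inflate variances by a factor as large as $2+4\bar\theta$. On the other hand, $R$ carries information about $A$ that the CFG estimator discards. The next section measures both effects.

## 3. Comparison of the covariance functions

**Proposition 3·1.** *For every dependence function other than that of perfect dependence, and every $\mu\in\mathcal M$,*

$$
\frac{2}{1+2\bar\theta}\,\Gamma(\mu)\ \le\ Q(\mu)\ \le\ 2(1+2\bar\theta)\,\Gamma(\mu).\tag{4}
$$

*In particular, $\frac23\Gamma\le Q\le6\Gamma$.*

The bounds extend by continuity to integrals with respect to finite signed measures. They also show that, as $\bar\theta\to0$, Pickands' method doubles the variance of all linear functionals, uniformly.

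The upper bound is approached by rapidly oscillating combinations, whatever the copula.

**Proposition 3·2.** *The supremum of $Q(\mu)/\Gamma(\mu)$ over those $\mu\in\mathcal M$ with $\Gamma(\mu)>0$ equals $2(1+2\bar\theta)$.*

The lower bound has a different origin. Apart from finitely many directions, it is governed by the behaviour of $\theta$ at the two ends of the interval. Sets of measure zero are ignored in the following limits.

**Proposition 3·3.** (i) *Suppose that $\limsup\theta(u)\le\theta_0$ both as $u\to0$ and as $u\to1$. For every $c<2/(1+2\theta_0)$, one has $Q\ge c\Gamma$ on a subspace of $\mathcal M$ of finite codimension.*

(ii) *Suppose that $\theta(u)\to\theta_0>0$ as $u\to0$ or as $u\to1$. For every $c>2/(1+2\theta_0)$, there are subspaces of $\mathcal M$ of arbitrarily large dimension on which $Q(\mu)<c\Gamma(\mu)$ for all $\mu\ne0$.*

The lower constant in (4) is thus best possible whenever $\theta$ tends to $\bar\theta$ at an endpoint. Proposition 3·1 is proved in Appendix 2, and the other two in Appendix 3.

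## 4. Global error criteria

For continuous $a$ and $b$, the processes $n^{1/2}(A_n-A)$ and $n^{1/2}(\tilde A_n-A)$ converge weakly in $C[0,1]$ to centred Gaussian processes $\mathbb A$ and $\tilde{\mathbb A}$ (Segers, 2007; Gudendorf & Segers, 2011, Theorem 2.2).

**Proposition 4·1.** *For any continuous corrections $a$ and $b$, any continuous seminorm $\|\cdot\|$ on $C[0,1]$ and any $z\ge0$,*

$$
\mathrm{pr}(\|\mathbb A\|>z)\le \mathrm{pr}\{(\tfrac12+\bar\theta)^{1/2}\|\tilde{\mathbb A}\|>z\}.
$$

*If $a$ and $b$ are optimal, then also $\mathrm{pr}(\|\tilde{\mathbb A}\|>z)\le \mathrm{pr}\{(2+4\bar\theta)^{1/2}\|\mathbb A\|>z\}$.*

To see this, recall the inequality of Anderson (1955). If two centred Gaussian vectors have covariance matrices $\Sigma_1$ and $\Sigma_2$, with $\Sigma_2-\Sigma_1$ nonnegative definite, then the first gives at least as much probability as the second to every symmetric convex set. By (4), this applies to the values of the suitably scaled processes on any finite grid, the endpoints being covered by continuity. The proposition therefore holds for their piecewise linear interpolants. These converge uniformly as the grid is refined, and stochastic order is preserved under weak limits.

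When $\bar\theta\le\frac12$, the optimally weighted CFG estimator is consequently at least as accurate as every corrected Pickands estimator. This holds for the limiting $L_1$, $L_2$ and $L_\infty$ errors, and for every Hadamard differentiable functional of $A$, such as Spearman's rho. For an arbitrary copula, the same conclusion holds if the CFG estimator is given 50% more observations.

## 5. Examples

*Model 1.* In Gumbel's model, $A(t)=\{t^r+(1-t)^r\}^{1/r}$ with $r\ge1$, and (3) gives $\theta\equiv1/r=1-\tau$. By Propositions 3·1–3·3,

$$
\inf\frac Q\Gamma=\frac2{3-2\tau},\qquad \sup\frac Q\Gamma=2(3-2\tau).
$$

Dominance of the CFG estimator in every seminorm is therefore equivalent to $\tau\ge\frac12$. At the values $\tau=\frac14,\frac12,\frac34$ simulated by Capéraà et al. (1997), the best bounds are respectively $[\frac45,5]$, $[1,4]$ and $[\frac43,3]$.

More generally, suppose that $\ell(x,y)=\ell_0(x^r,y^r)^{1/r}$, where $\ell_0$ is any function of the form in (1). Differentiating (2) shows that $S$ is distributed as $S_0/r$, with $S_0$ the corresponding variable under $\ell_0$. Hence $\bar\theta\le1/r$, and dominance holds when $r\ge2$.

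*Model 2.* The asymmetric logistic model of Tawn (1988) has

$$
A(t)=(1-\alpha)t+(1-\beta)(1-t)+\{\alpha^rt^r+\beta^r(1-t)^r\}^{1/r}.
$$

Let $r>1$, $0<\alpha<1$ and $0<\beta\le1$. Then $1+A'(0)=1-\alpha>0$ and $tA''(t)\to0$ as $t\to0$, so $\theta\to1$ at that end. The case $\beta<1$ is symmetric. The best bounds are thus $\frac23$ and 6, however large Kendall's tau may be.

*Model 3.* In the model of Hüsler & Reiss (1989),

$$
A(t)=t\,\Phi\{\lambda+s/(2\lambda)\}+(1-t)\,\Phi\{\lambda-s/(2\lambda)\}\qquad(\lambda>0).
$$

With $\rho=\Phi'/\Phi$, formula (3) becomes

$$
1/\theta=1+[\rho\{\lambda+s/(2\lambda)\}+\rho\{\lambda-s/(2\lambda)\}]/(2\lambda).
$$

Since $\rho$ is convex (Sampford, 1953), $\bar\theta=\{1+\rho(\lambda)/\lambda\}^{-1}$. This is below $\frac12$ for $\lambda\le0{\cdot}5$. Also, $\theta\to0$ at both ends. For every $\lambda$ and every $c<2$, one therefore has $Q\ge c\Gamma$ on a subspace of finite codimension.

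Table 1 shows that Pickands' method can be the better one for a familiar parameter. It concerns independence, where $T(u)=\operatorname{logit}u$. For a functional symmetric about $\frac12$, the formulae of Appendix 2 reduce to $\Gamma=\mathrm{var}\,\phi(W)$ and $Q=6\,\mathrm{var}\,h(W)$, with $\phi$ and $h$ as tabulated. To first order, the second functional is proportional to Spearman's rho. The third, treated as a limit of truncated integrals, is proportional to the correlation of $\log X$ and $\log Y$.

Table 1. *Asymptotic variances at independence*

| Functional | $\phi(u)$ | $h(u)$ | $\Gamma$ | $Q$ | $Q/\Gamma$ |
|---|---|---|---|---|---|
| $\log A(\frac12)$ | $\lvert T\rvert/2$ | $2\min(u,1-u)$ | $\pi^2/12-\log^22$ | $1/2$ | 1·46 |
| $\int\log A$ | $-\frac12\log w$ | $-u\log u-(1-u)\log(1-u)$ | $1-\pi^2/12$ | $7/2-\pi^2/3$ | 1·18 |
| $\int(\log A)/w$ | $T^2/2$ | $(1-2u)T$ | $4\pi^4/45$ | $2+2\pi^2/3$ | 0·99 |

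## 6. Discussion

Two variants of the CFG estimator are covered with little change. A fixed weight function, such as $p(t)=1-t$, adds the rank-one term

$$
\mathrm{var}(S)\Big[\sum c_j\{p(t_j)-p^*(t_j)\}\Big]^2
$$

to $\Gamma(\mu)$. The bounds (4) then persist on a subspace of codimension at most one.

The version of Segers (2007) and Gudendorf & Segers (2011) uses two unconstrained weights, which amounts to adding $\log X$ as a regressor. Its covariance form is at most $\Gamma$, and equals $\Gamma$ on a subspace of codimension at most one. The lower bound in (4) and Proposition 3·3 therefore apply to it as well, and the threshold $\tau=\frac12$ in Gumbel's model is unchanged.

Three questions are not settled here. The first is the exact lower constant when $\theta$ peaks in the interior, as in Model 3. The second is whether the CFG estimator keeps its advantage in the particular case of the $L_\infty$ norm when $\bar\theta>\frac12$. The third is the form that (4) should take with estimated marginals or in higher dimensions. For the rank-based estimators, Genest & Segers (2009) found that neither dominates the other even pointwise.

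## Appendix 1

*Proof of Proposition 2·1*

By Proposition 2·1 of Capéraà et al. (1997), the distribution function of $X/(X+Y)$ is $H(z)=z+z(1-z)A'(z)/A(z)$, where $A'$ is the right derivative. Wherever $0<H<1$,

$$
\operatorname{logit}H(z)-\operatorname{logit}z=\log\frac{A(z)+(1-z)A'(z)}{A(z)-zA'(z)}.
$$

By convexity, the numerator is nondecreasing and the denominator is nonincreasing. If $T(u)\le\operatorname{logit}z<\operatorname{logit}z'<T(u')$, then $u\le H(z)\le H(z')<u'$. It follows that

$$
0\le T(u')-T(u)\le\operatorname{logit}u'-\operatorname{logit}u\qquad(u<u'),
$$

which proves the first assertion. Differentiating the first display gives (3).

Let $\operatorname{logit}t=T(u)$. Then $E(S-s)_+=\int_u^1(1-z)T'(z)\,dz=-\log x(u)$, and similarly $E(s-S)_+=-\log y(u)$. By (2),

$$
x(u)=t/A(t),\qquad y(u)=(1-t)/A(t).\tag{A1·1}
$$

Hence $x/y=e^T$ and $\ell(x,y)=1$.

Now fix $a,b>0$ and let $u_0=\mathrm{pr}\{S\le\log(a/b)\}$. Put $r(u)=\max\{a/x(u),b/y(u)\}$. The proposed representation gives

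$$
\mathrm{pr}\{Rx(W)>a,\ Ry(W)>b\}=\int_0^1e^{-r(u)}\{1+\theta(u)r(u)\}\,du.
$$

The integrand is the derivative of $ue^{-a/x(u)}$ on $(0,u_0)$, and of $-(1-u)e^{-b/y(u)}$ on $(u_0,1)$. If $0<u_0<1$, continuity gives $T(u_0)=\log(a/b)$, so the integral equals $e^{-r(u_0)}=e^{-\ell(a,b)}$. If $u_0=1$, it equals $e^{-a}$; in that case $X/a\le Y/b$ almost surely, so $\ell(a,b)=a$. The case $u_0=0$ is similar.

## Appendix 2

*Proof of Proposition 3·1*

Unmarked integrals are over $(0,1)$, and $\|\cdot\|$ now denotes the norm of $L^2(0,1)$. Put $\sigma(u)=1-2u$, so that $\sigma^2=1-4w$. The classical inequalities of Hardy and Wirtinger are used in the following forms (Hardy, Littlewood & Pólya, 1952):

- if $f(0)=0$, then $\int_0^\infty (f/u)^2\le4\int_0^\infty f'^2$, and the constant 4 is best possible;
- if $f(0)=f(L)=0$, then $\int_0^Lf^2\le(L/\pi)^2\int_0^Lf'^2$.

*Step 1: an identity linking the two estimators.* Let $\mathcal S$ be the orthogonal complement of $1$ and $T$ in $L^2(0,1)$. For $\phi\in\mathcal S$, define

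$$
\psi(u)=\int_0^u\phi,\qquad g=\psi/w,\qquad v(u)=\int_0^u\theta g,\qquad N\phi=\phi+\theta\sigma g-(1+\theta)v.
$$

Then $\psi=o(w^{1/2})$ at both endpoints, and $g\in L^2$ by Hardy's inequality. Also $v(1)=\int\psi T'=-\int\phi T=0$. Conversely, a function $\phi\in L^2$ with $\psi(1)=v(1)=0$ belongs to $\mathcal S$. Integration by parts gives

$$
\int\phi\sigma g=\tfrac14\int(1+\sigma^2)g^2,\quad \int\phi v=-\int\theta wg^2,\quad\int\theta\sigma g=2\int v,\quad\int\theta\sigma gv=\int v^2.\tag{A2·1}
$$

For $\mu=\sum c_j\delta_{t_j}$, let $\phi_\mu$ be the projection of $\sum c_j(T-s_j)_+$ onto $\mathcal S$. Let $\mathcal H_\mu$ be the set of functions

$$
h=\sum c_jh_{t_j}-ax-by\quad(a,b\in\mathbb R),\qquad h_t=A(t)\min\{x/t,\ y/(1-t)\}.
$$

Since $E(R\mid W)=1+\theta$ and $E(R^2\mid W)=2+4\theta$, one has

$$
\Gamma(\mu)=\|\phi_\mu\|^2,\qquad Q(\mu)=\min_{h\in\mathcal H_\mu}\mathcal V(h),\qquad \mathcal V(h)=\int(2+4\theta)h^2-\Big\{\int(1+\theta)h\Big\}^2 .
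$$

The basic identity is

$$
\int h\,N\phi=-\int\phi\,\phi_\mu\qquad(\phi\in\mathcal S,\ h\in\mathcal H_\mu).\tag{A2·2}
$$

To prove it, use $x'=\theta x/u$ and $y'=-\theta y/(1-u)$ to obtain

$$
x\,N\phi=\{x(\psi-uv)\}',\qquad y\,N\phi=[y\{\psi+(1-u)v\}]'.
$$

Thus $N\phi$ is orthogonal to $x$ and $y$, and it suffices to consider $h=h_t$. Let $u_0=\mathrm{pr}(S\le s)$. If $0<u_0<1$, then by (A1·1) the function $h_t$ equals $x/x(u_0)$ to the left of $u_0$ and $y/y(u_0)$ to the right. Hence $\int h_tN\phi=-v(u_0)$, while

$$
\int\phi\,(T-s)_+=-\int_{u_0}^1\psi T'=v(u_0).
$$

If $u_0$ is 0 or 1, then $h_t$ is $y$ or $x$ and $(T-s)_+$ is affine in $T$, so both sides of (A2·2) vanish.

*Step 2: the lower bound.* Write $N\phi=n_1+\theta n_2$, with $n_1=\phi-v$ and $n_2=\sigma g-v$. For $h\in L^2$, put $m=\int(1+\theta)h$. Completing two squares gives

$$
\begin{aligned}
2\int hN\phi-\mathcal V(h)&=\int\{2h(n_1+m)-2h^2\}+\int\theta\{2h(n_2+m)-4h^2\}-m^2\\
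&\le\tfrac12\int(n_1+m)^2+\tfrac14\int\theta(n_2+m)^2-m^2 .
\end{aligned}
$$

By (A2·1),

$$
\tfrac12\int n_1^2+\tfrac14\int\theta n_2^2=\tfrac12\|\phi\|^2+\tfrac14\int\theta g^2+\tfrac14\int\theta v^2,\qquad 
\int n_1+\tfrac12\int\theta n_2=-\tfrac12\int\theta v .
$$

The terms involving $m$ add up to

$$
-\tfrac12m\int\theta v-m^2\Big(\tfrac12-\tfrac14\int\theta\Big)\le\tfrac14\Big(\int\theta v\Big)^2\le\tfrac14\int\theta v^2 .
$$

Consequently $2\int hN\phi-\mathcal V(h)\le J(\phi)$, where

$$
J(\phi)=\tfrac12\|\phi\|^2+\tfrac14\int\theta g^2+\tfrac12\int\theta v^2 .
$$

Applying this to all real multiples of $h$ and using (A2·2), one finds

$$
\Big(\int\phi\,\phi_\mu\Big)^2\le Q(\mu)J(\phi).\tag{A2·3}
$$

It remains to bound $J$. Put $\zeta=\psi/w^{1/2}$ and $D=\int w\zeta'^2$. Since $w^{1/2}\zeta'=\phi-\frac12\sigma g$, the first identity in (A2·1) gives

$$
\tfrac14\|g\|^2=\|\phi\|^2-D.\tag{A2·4}
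$$

The remainder $D$ will absorb the term in $v$. Substitute $u=\sin^2(\omega/2)$ for $0<\omega<\pi$, and let a dot denote differentiation in $\omega$. Then

$$
du=\tfrac12\sin\omega\,d\omega,\qquad \dot v=\theta\zeta,\qquad \int_0^\pi\theta\zeta\,d\omega=0,\qquad D=\tfrac12\int_0^\pi\dot\zeta^2\sin\omega\,d\omega .
$$

Let $\zeta_0$ be the average of $\zeta$ over $(0,\pi)$. By Wirtinger's inequality and the constraint just displayed,

$$
2\|v\|^2\le\int_0^\pi v^2d\omega\le\int_0^\pi\theta\zeta^2d\omega\le\int_0^\pi\theta(\zeta-\zeta_0)^2d\omega\le\int_0^\pi(\zeta-\zeta_0)^2d\omega .
$$

The last integral equals $\pi^{-1}\iint_{\omega<\omega'}\{\zeta(\omega')-\zeta(\omega)\}^2\,d\omega\,d\omega'$. Applying the Cauchy–Schwarz inequality to each increment bounds it by

$$
\tfrac12\int_0^\pi\omega(\pi-\omega)\dot\zeta^2d\omega\le\pi D,
$$

because $\omega(\pi-\omega)\le\pi\sin\omega$. Thus $\|v\|^2\le\pi D/2$, and

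$$
J(\phi)\le(\tfrac12+\bar\theta)\|\phi\|^2-\bar\theta(1-\pi/4)D\le(\tfrac12+\bar\theta)\|\phi\|^2 .
$$

Taking $\phi=\phi_\mu$ in (A2·3) proves the lower bound in (4).

*Step 3: a reverse inequality for $N$.* It will be shown that

$$
\int\frac{(N\phi)^2}{2+4\theta}\ge\frac{\|\phi\|^2}{2+4\bar\theta}\qquad(\phi\in\mathcal S).\tag{A2·5}
$$

Put $e=(\bar\theta-\theta)/(1+2\theta)$, so that $0\le e\le\bar\theta$. The function $\kappa=(1+2\bar\theta)/(1+2\theta)$ satisfies

$$
\kappa=1+2e,\qquad \kappa\theta=\bar\theta-e,\qquad\kappa(1+\theta)=1+\bar\theta+e.
$$

Expand $(N\phi)^2$ and discard the square of $N\phi-\phi$. This gives

$$
\begin{aligned}
\kappa(N\phi)^2-\phi^2&\ge2\bar\theta\phi\sigma g-2(1+\bar\theta)\phi v+2e\{\phi^2-\phi(\sigma g+v)\}\\
&\ge2\bar\theta\phi\sigma g-2(1+\bar\theta)\phi v-\tfrac12\bar\theta(\sigma g+v)^2 .
\end{aligned}
$$

By (A2·1), the integral of the last expression is at least

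$$
\tfrac12\bar\theta\int\{(1+\sigma^2)g^2-(\sigma g+v)^2\}.
$$

Now $(\sigma g+v)^2\le\frac32\sigma^2g^2+3v^2$, and $\|v\|\le\|g\|/\pi$ by Wirtinger's inequality. Therefore

$$
\int(\sigma g+v)^2\le\int(\sigma^2+\tfrac12+3\pi^{-2})g^2\le\int(1+\sigma^2)g^2,
$$

which proves (A2·5).

*Step 4: the upper bound.* Choose $h\in\mathcal H_\mu$ to minimise $\int(2+4\theta)h^2$, and call the minimum $M$. Then $Q(\mu)\le M$. The function $k=(2+4\theta)h$ is bounded and orthogonal to $x$ and $y$. Put

$$
F(u)=\frac1{x(u)}\int_0^uxk,\qquad G(u)=\frac1{y(u)}\int_0^uyk .
$$

As $x$ is nondecreasing, $F=O(u)$ near 0. As $\int xk=0$ and $u\le x\le1$, one has $F=O(1-u)$ near 1. The same reasoning applies to $G$, so both functions are $O(w)$. Their derivatives

$$
F'=k-\theta F/u,\qquad G'=k+\theta G/(1-u)
$$

are therefore bounded. Let $\psi=(1-u)F+uG$ and $\phi=\psi'$. Direct substitution shows that $v=G-F$ and $N\phi=k$. Since $\psi$ and $v$ vanish at both endpoints, $\phi\in\mathcal S$.

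By (A2·5), $\|\phi\|^2\le(2+4\bar\theta)M$. By (A2·2),

$$
M=\int hN\phi\le\|\phi\|\,\Gamma(\mu)^{1/2}\le\{(2+4\bar\theta)M\,\Gamma(\mu)\}^{1/2}.
$$

Hence $Q(\mu)\le M\le(2+4\bar\theta)\Gamma(\mu)$.

## Appendix 3

*Proofs of Propositions 3·2 and 3·3*

Let $\mathcal L$ be the closed subspace of $L^2(0,1)$ consisting of functions of $T$. Continuous piecewise linear functions of $T$ are dense in $\mathcal L$, so the $\phi_\mu$ are dense in $\mathcal L\cap\mathcal S$.

The combinations $\sum c_jh_{t_j}$ are also dense in $\mathcal L$. Indeed, they include $y\,q(e^T)$ for every continuous piecewise linear $q$ with compact support in $(0,\infty)$, and $y=1/\ell(e^T,1)$ is a positive continuous function of $T$.

Finally, $\theta=0$ almost everywhere on each interval where $T$ is constant. Any square-integrable function supported by $\{\theta>0\}$ therefore belongs to $\mathcal L$.

*Proof of Proposition 3·2.* With $m=\int(1+\theta)h$, and because $(1+\theta)^2\le\frac23(2+4\theta)$,

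$$
2\int hN\phi-\mathcal V(h)\le\int\frac{\{N\phi+m(1+\theta)\}^2}{2+4\theta}-m^2\le J_1(\phi),
$$

where

$$
J_1(\phi)=\int\frac{(N\phi)^2}{2+4\theta}+3\Big\{\int\frac{(1+\theta)N\phi}{2+4\theta}\Big\}^2 .
$$

Thus (A2·3) holds with $J_1$ in place of $J$. Letting $\phi_\mu$ approach $\phi$ shows that

$$
\sup Q/\Gamma\ge\|\phi\|^2/J_1(\phi)\qquad(0\ne\phi\in\mathcal L\cap\mathcal S).
$$

Fix $0<\theta'<\bar\theta$, and choose $\eta>0$ so that $B=\{\theta>\theta'\}\cap[\eta,1-\eta]$ has positive measure. Take an orthonormal sequence $(\phi_i)$ in $\mathcal S$ supported by $B$. It converges weakly to zero. The primitives $\psi_i$ vanish outside $[\eta,1-\eta]$ and converge uniformly to zero, so $N\phi_i-\phi_i\to0$ uniformly. It follows that $\limsup J_1(\phi_i)\le1/(2+4\theta')$. Letting $\theta'\to\bar\theta$ and using (4) completes the proof.

*Proof of Proposition 3·3*(i). Given $\varepsilon>0$, choose $\eta>0$ so that $\theta\le\theta_0+\varepsilon$ outside $[\eta,1-\eta]$. By (A2·4),

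$$
J(\phi)\le(\tfrac12+\theta_0+\varepsilon)\|\phi\|^2+\tfrac14\int_\eta^{1-\eta}g^2+\tfrac12\|v\|^2 .
$$

The map $\phi\mapsto g1_{[\eta,1-\eta]}$ is compact on $\mathcal S$. So is $\phi\mapsto v$, which is the bounded map $\phi\mapsto\theta g$ followed by integration. The last two terms are therefore at most $\varepsilon\|\phi\|^2$ on a subspace of finite codimension. The set of $\mu$ for which $\phi_\mu$ lies in that subspace has finite codimension in $\mathcal M$. On this set, (A2·3) gives $\Gamma(\mu)\le(\frac12+\theta_0+2\varepsilon)Q(\mu)$, as required.

*Proof of Proposition 3·3*(ii). By symmetry, assume that $\theta(u)\to\theta_0$ as $u\to0$. Let $f\ge0$ be smooth, nonzero and compactly supported in $(0,\infty)$, and put

$$
K=\int_0^\infty(f/u)^2\Big/\int_0^\infty f'^2 .
$$

By the sharpness of Hardy's inequality, $K$ may be taken arbitrarily close to 4. Choose $L$ so that $f(\cdot)$ and $f(\cdot/L)$ have disjoint supports. For small $\varepsilon$, let

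$$
\psi_\varepsilon(u)=f(u/\varepsilon)-\gamma_\varepsilon f\{u/(L\varepsilon)\},\qquad \phi_\varepsilon=\psi_\varepsilon',
$$

with $\gamma_\varepsilon$ chosen so that $v_\varepsilon(1)=0$. Then $\phi_\varepsilon\in\mathcal S$, and $\gamma_\varepsilon\to1$ because $\theta/w\sim\theta_0/u$.

The functions $v_\varepsilon$ are uniformly bounded. Both $\phi_\varepsilon$ and $N\phi_\varepsilon$ vanish outside an interval $[C_1\varepsilon,C_2\varepsilon]$ with $C_1>0$. Rescaling and using $2\int_0^\infty f'f/u=\int_0^\infty(f/u)^2$, one obtains

$$
\frac{\|N\phi_\varepsilon\|^2}{\|\phi_\varepsilon\|^2}\to\frac{\int_0^\infty(f'+\theta_0f/u)^2}{\int_0^\infty f'^2}=1+(\theta_0+\theta_0^2)K\qquad(\varepsilon\to0).
$$

This limit approaches $(1+2\theta_0)^2$ as $K\to4$. Given $c>2/(1+2\theta_0)$, one can therefore choose $f$ and constants $\rho_1,\rho_2$ with $\rho_1\rho_2<c$ such that, for all small $\varepsilon$, the function $\phi=\phi_\varepsilon$ satisfies

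$$
\|\phi\|^2\le\rho_1\|N\phi\|^2,\qquad\int(2+4\theta)(N\phi)^2\le\rho_2\|N\phi\|^2 .\tag{A3·1}
$$

For any integer $d$, select $d$ such functions $\phi_1,\dots,\phi_d$ whose intervals are disjoint and lie where $\theta>0$. Then (A3·1) holds on their linear span, and each $N\phi_i$ belongs to $\mathcal L$. Approximate $N\phi_i$ by some $h_i\in\mathcal H_{\mu_i}$. For a unit vector $(b_1,\dots,b_d)$, write

$$
\phi=\sum b_i\phi_i,\qquad h=\sum b_ih_i,\qquad\mu=\sum b_i\mu_i .
$$

If the approximations are close enough, then (A3·1) and compactness of the unit sphere give, for all such vectors,

$$
\|\phi\|^2\int(2+4\theta)h^2<c\Big(\int hN\phi\Big)^2 .
$$

The left-hand side is at least $\|\phi\|^2Q(\mu)$. By (A2·2), the right-hand side is at most $c\|\phi\|^2\Gamma(\mu)$. Hence $Q(\mu)<c\Gamma(\mu)$. The strict inequality also shows that $\mu\neq0$, so the $\mu_i$ span a space of dimension $d$.
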